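# Bayesian Optimization of CVaR with an Unknown Environmental Kernel: The Minimax Price of the Risk Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of CVaR Bayesian optimization depends on the tail probability $\tau=1-\alpha$ when the kernel over the environment is unknown. Take a Matérn-$\nu$ kernel on $d$ design variables, with $\nu\le2$ or $d=1$, and multiply it by an arbitrary unknown environmental kernel. Uniformly over $\tau\in[1/T,1]$, the minimax cumulative regret is

$$
T^{\frac{\nu+d}{2\nu+d}}+T\,(\tau T)^{-\frac{2\nu+d}{4\nu+4d}}
$$

up to logarithmic factors. The first term is the risk-neutral rate and does not involve $\tau$. Risk aversion is therefore free down to $\tau=T^{-d^2/(2\nu+d)^2}$, and this exponent is sharp. We also find the minimax rate for non-product kernels, which has three regimes, and for every law-invariant coherent risk measure. For $\nu>2$ and $d\ge2$, we prove that risk aversion remains free over a polynomial range of $\tau$, and that the formula above fails in high dimension.

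## 1 Introduction

Bayesian optimization (BO) is often applied to simulators with two inputs: a design chosen by the user, and an environment that will be random at deployment. When rare environments cause large losses, a natural objective is the Conditional Value-at-Risk (CVaR), the mean loss over the worst fraction $\tau=1-\alpha$ of environments. The stricter the safety requirement, the smaller $\tau$ is.

CV-UCB (Nguyen et al., 2021) finds the dangerous environments with a Gaussian process (GP) on both inputs. Margraf et al. (2026) observe that a GP that is too smooth in the environment can miss them entirely. Their algorithm HE-CV-UCB assumes that a correct kernel lies in a finite set $\Theta$. It has regret $\tilde O(|\Theta|\gamma_T\sqrt T)$, where $\gamma_T$ is the largest joint information gain in the set. This raises a more basic question: **what does a rare tail cost if no model of the environment can be trusted?**

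One expects to lose a factor $1/\tau$ in sample size, since only a fraction $\tau$ of the environments matters. That is the correct answer for finite-armed CVaR bandits (Wang et al., 2023). We show that it is not the answer for CVaR BO.

To rule out a design, the learner needs only a lower bound on its risk, and a bad environment is a witness for such a bound. Finding witnesses costs a factor $1/\tau$, but the search only has to succeed on average over the designs. Checking a witness must be reliable at every design, but carries no factor $1/\tau$. The two tasks have different nonparametric rates, and their costs add. Our **contributions** are the following.

- We give an algorithm, CV-SV (search and verify), that uses no environmental kernel. Its regret does not depend on the dimension of the environment or on the number of candidate kernels for it.
- For $\nu\le2$ or $d=1$, we prove matching upper and lower bounds jointly in $T$ and $\tau$, for product kernels and for arbitrary joint kernels (Theorem 5).
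- We show that every Matérn kernel has a polynomial range of free risk levels, and that the restriction to $\nu\le2$ is not an artifact of the proof (Theorem 6).
- We extend the matching bounds to all law-invariant coherent risk measures. The rate depends only on the values of the measure on Bernoulli losses (Theorem 7).

## 2 Related Work

**Risk-averse Bayesian optimization.** Cakmak et al. (2020) and Nguyen et al. (2021) study the query model used here, and Bogunovic et al. (2018) treat worst-case objectives. The regret bounds in this line use the information gain of a known joint kernel. Torossian et al. (2019), Wang et al. (2023) and Dey et al. (2026) study risk-sensitive bandits in which nature draws the outcome. For $n$ arms, Wang et al. obtain the minimax rate $\sqrt{nT/\tau}$. The risk-neutral Matérn rate is $T^{(\nu+d)/(2\nu+d)}$ (Scarlett et al., 2017; Salgia et al., 2021). We know of no published joint characterization in $T$ and $\tau$ when the learner selects the environment.

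**Unknown kernel hyperparameters.** Berkenkamp et al. (2019) enlarge the function class over time. Ziomek et al. (2025) eliminate candidates from a finite set, and Margraf et al. (2026), the closest work to ours, carry this over to CVaR. We allow all environmental kernels at once and do not try to identify one.

**Techniques.** Multilevel Monte Carlo (Giles, 2008) is an established way to estimate nested expectations and CVaR at nearly the parametric rate (Giles and Haji-Ali, 2019; Şen et al., 2026). Representing a $\tau$-tail by the envelope of $1/\tau$ random functions is in the spirit of Clarkson and Shor (1989). Our covering lemma adapts the approximation of convex bodies by Dudley (1974). The ridge regression analysis uses the exchangeability argument of Mourtada and Rosasco (2022). Random designs were used for BO by Salgia et al. (2024), and our lower bounds use bump functions as in Scarlett et al. (2017).

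## 3 CVaR Bayesian Optimization

Let $\mathcal X=[0,1]^d$. The environment $W\sim\mathbb P_W$ takes values in an arbitrary measurable space $\mathcal W$, and the learner can sample from $\mathbb P_W$. In round $t$ it chooses $(x_t,w_t)$ and observes $f(x_t,w_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. For a measurable loss with $|f|\le1$, the objective is

$$
F(x)=\mathrm{CVaR}_\alpha[f(x,W)]=-1+\int_{-1}^1\min\Big\{1,\frac{\mathbb P(f(x,W)>z)}{\tau}\Big\}\,dz. \tag{1}
$$

The cumulative regret is $R_T=\sum_{t\le T}(F(x_t)-\min F)$. The simple regret of a recommendation $\hat x$ is $F(\hat x)-\min F$. Recommending a uniformly drawn $x_t$ gives expected simple regret $\mathbb ER_T/T$. It therefore suffices to bound cumulative regret from above and simple regret from below.

Let $k$ be a Matérn-$\nu$ kernel on $\mathcal X$ with $k(x,x)=1$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space (RKHS). We normalize the norm bound to one and consider two classes.

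- $\mathcal F_{\rm sep}$ is the union of the unit balls of the kernels $k(x,x')k_W(w,w')$, over all kernels $k_W\le1$. Equivalently, $f(x,w)=\sum_lg_l(x)\chi_l(w)$ with $\sum_l\|g_l\|^2\le1$ and $\sum_l\chi_l(w)^2\le1$ for every $w$.
- $\mathcal F_{\rm all}\supset\mathcal F_{\rm sep}$ consists of all $f$ with $\|f(\cdot,w)\|\le1$ for every $w$. It contains the unit ball of every joint kernel that equals $k$ when $w$ is held fixed.

Up to a constant rescaling, $\mathcal F_{\rm all}$ covers any finite pool of joint Matérn and squared-exponential kernels whose least smoothness is $\nu$. A joint Matérn-$\nu$ kernel on $d+d_W$ variables is also covered by $\mathcal F_{\rm sep}$ with any smoothness $\nu'<\nu$, uniformly over its environmental lengthscales. Indeed, after rescaling $w$, its spectral density is at most a constant times $(1+|\xi_x|^2)^{-\nu'-d/2}(1+|\xi_w|^2)^{-(\nu-\nu')-d_W/2}$.

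Throughout, $T\ge4$ and $\tau\in[1/T,1]$. Constants $c,C$ depend only on $k,d,\sigma$, and $\tilde O$ hides such constants and powers of $\log T$. Nothing hidden depends on $\tau$ or $\mathbb P_W$. We write

$$
\kappa=\frac d{2\nu+d},\qquad a=\frac{1-\kappa}2=\frac{\nu}{2\nu+d},\qquad b=\frac1{2+2\kappa}=\frac{2\nu+d}{4\nu+4d}.
$$

The exponents $a<b$ are those of estimating a function in the unit ball in the supremum norm and in $L^2$, respectively.

## 4 CVaR BO with an Unknown Environmental Kernel

### 4.1 Proposed algorithm

CV-SV plays on the uniform grid $\mathcal G\subset[0,1)^d$ with $\lceil T^{\max(2,1/\nu)}\rceil$ points per axis. Functions in the unit ball are Hölder of order $\min(\nu,1/2)$, so $\min_{\mathcal G}F\le\min F+C/T$. For a distribution $\mu$ on $\mathcal G$, write $\mu[g]=\sum_x\mu(x)g(x)$. The main subroutine produces a lower bound on $F$ that is valid on all of $\mathcal G$ and tight on $\mu$-average.

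**Groups of scenarios.** Let $M=\lfloor1/\tau\rfloor$. A *group* consists of $M$ independent draws $w_1,\dots,w_M$ from $\mathbb P_W$. Write $f_i=f(\cdot,w_i)$, and call $H=\max_if_i$ the *envelope* of the group. For a random variable $Z\in[-1,1]$, put $s_Z(t)=\mathbb E(Z-t)_+$. The first lemma recovers CVaR from the law of the envelope, with constants that do not depend on $\tau$.

**Lemma 1 (Group representation).** *Let $M$ be an integer with $1/2<M\tau\le1$. There is an explicit functional $\Psi$ on $C[-1,1]$ such that*

1. *$\Psi(s_{H(x)})=F(x)$;*
2. *$|\Psi(s)-\Psi(s')|\le11\|s-s'\|_\infty$;*
3. *$\Psi(s_Z)-\Psi(s_{Z'})\le6\,\mathbb E(Z-Z')_+$ for all $Z,Z'\in[-1,1]$.*

**Selectors.** Fix an accuracy $\delta\in[1/T,1/2]$. Divide $[0,1)^d$ into dyadic *cells* of side $h\in(\delta^{1/\nu}/2,\delta^{1/\nu}]$. A *selector* $\pi:\mathcal G\to\{1,\dots,M\}$ assigns a witness to each design. Its *size* is the number of pairs $(Q,i)$ such that $\pi$ takes the value $i$ in the cell $Q$. With a sufficiently large constant $C_0$, set

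$$
N(\delta)=C_0\begin{cases}
\delta^{-1/\nu}+M\delta^{-2\kappa}\log T,&d=1,\\[2pt]
\min\big\{\delta^{-d/\min(\nu,2)}(\log T)^{d/4},\ \ \delta^{-d/\nu}+M\delta^{-(d-\kappa/2)/\nu}\big\},&d\ge2.
\end{cases}
$$

**Lemma 2 (Few witnesses).** *For any $M\le T$ functions $f_i$ in the unit ball, some selector $\pi^\star$ of size at most $N(\delta)$ satisfies $H(x)-f_{\pi^\star(x)}(x)\le C\delta$ on $\mathcal G$.*

**Search and verification.** Let $\phi$ be a feature map of $k$. For data $(x_j,y_j)_{j\le n}$ and a ridge parameter $\lambda\ge1$, define

$$
V=\lambda I+\sum_j\phi(x_j)\otimes\phi(x_j),\qquad v(x)=\langle\phi(x),V^{-1}\phi(x)\rangle.
$$

The ridge estimate is $\langle\phi(x),V^{-1}\sum_jy_j\phi(x_j)\rangle$, which is the usual GP posterior mean. Set

$$
K(\delta)=\delta^{-2\kappa}\ \text{ for }\mathcal F_{\rm sep},\qquad K(\delta)=\min\{(M\delta^{-2})^\kappa,\delta^{-d/\nu}\}\ \text{ for }\mathcal F_{\rm all}.
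$$

Let $n=\lceil K(\delta)/\delta^2\rceil$. For $\mathcal F_{\rm sep}$ take $\lambda=n\delta^2$. For $\mathcal F_{\rm all}$ take $\lambda=n\delta^2/M$ if $M\le\delta^{-d/\nu}$, and $\lambda=1$ otherwise. Given a group, the routine $\mathsf{Envelope}(\mu,\delta)$ has three steps.

1. *Search.* Draw $n$ designs independently from $\mu$ and query each with all $M$ scenarios. Compute ridge estimates $\hat f_i$ with parameter $\lambda$.
2. *Select.* Among selectors of size at most $N(\delta)$, choose $\pi$ to minimize $\mu[(\max_i\hat f_i-\hat f_\pi)^2]$, where $\hat f_\pi(x)=\hat f_{\pi(x)}(x)$.
3. *Verify.* Draw $\lceil N(\delta)/\delta^2\rceil$ fresh designs from $\mu$ and query each design $x$ with $w_{\pi(x)}$ only. From the new data of scenario $i$, compute the ridge estimate $\check f_i$ and the function $v_i$, with ridge parameter $1$. Return
$$\ell(x)=\check f_{\pi(x)}(x)-\big(1+\sigma\sqrt{8\log T}\big)\sqrt{v_{\pi(x)}(x)},$$
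clipped to $[-1,1]$.

The routine makes at most $2D(\delta)/\delta^2$ queries, where

$$D(\delta)=MK(\delta)+N(\delta)$$

is nonincreasing in $\delta$.

**Lemma 3 (Envelope bound).** *For every $f$ in the class and every group, $\mathbb P(\ell(x)>H(x))\le T^{-4}$ for each $x\in\mathcal G$, and $\mathbb E\,\mu[(H-\ell)^2]\le C\delta^2\log T$.*

**Multilevel certificate.** The routine $\mathsf{Certify}(\mu,\eta)$ takes $\eta=2^{-J}\in[1/T,1/2]$. Let $\delta_j=2^{-j}$ and $\omega_j=\delta_j^2/\eta$. A *replicate of depth $j$* draws a fresh group and runs $\mathsf{Envelope}$ on it at accuracies $\delta_1,\dots,\delta_j$, obtaining $\ell_1,\dots,\ell_j$. With $\ell_0=-1$, define pointwise in $x$

$$
U_j=\max_{0\le i\le j}\ell_i,\qquad Y_j=\min\{U_j-U_{j-1},\omega_j\},\qquad Z_j=-1+\sum_{i=1}^jY_i.
$$

For each $1\le j\le J$, draw $n_j=\lceil\Lambda\omega_j/\eta\rceil$ independent replicates of depth $j$. Here $\Lambda=C_1\log T$ for a large constant $C_1$. Let $\hat{\mathbb E}_j$ denote their average, and put

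$$
\hat s_x(t)=\sum_{j=1}^J\hat{\mathbb E}_j\big[(Z_j(x)-t)_+-(Z_{j-1}(x)-t)_+\big],\qquad
\Delta(x)=\sum_{j=1}^J\Big(\frac{\hat{\mathbb E}_jY_j(x)^2}{\omega_j}+5\eta\Big).
$$

The output is $L'(x)=\Psi(\hat s_x)-11\Delta(x)-6\eta$.

**Lemma 4 (Certificate).** *Let $A=C\log^2T$. The routine makes a deterministic number of queries, at most $AD(\eta)/\eta^2$, and each queried design has law $\mu$. With probability at least $1-T^{-2}$,*

$$L'\le F\ \text{ on }\mathcal G,\qquad \mu[F-L']\le A\eta.$$

**Optimistic sampling.** CV-SV favors designs with small lower bounds. It asks for more accuracy only while its sampling distribution is stable, so expensive certificates are computed only at designs that are good on average.

> **Algorithm 1: CV-SV.** Input: horizon $T$ and a target accuracy $\epsilon\in[1/T,1/2]$ that is a power of two.
>
> Set $L\equiv-1$ and $\eta=1/2$. Repeat the following, stopping as soon as $T$ queries have been made.
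>
> 1. Set $\mu(x)\propto\exp(-L(x)/\epsilon)$ on $\mathcal G$.
> 2. Update $L\leftarrow\max\{L,\mathsf{Certify}(\mu,\eta)\}$.
> 3. If this update more than halved $\sum_x\exp(-L(x)/\epsilon)$, *reset* $\eta\leftarrow1/2$. Otherwise set $\eta\leftarrow\max\{\eta/2,\epsilon\}$.

### 4.2 Regret guarantee

Define

$$
r_{\rm sep}(T,\tau)=T^{-a}+(\tau T)^{-b},\qquad
r_{\rm all}(T,\tau)=T^{-a}+\min\{\tau^{-1/2}T^{-b},\,(\tau T)^{-a}\}.
$$

Below, $\mathcal F$ is either class and $r$ is its rate.

**Theorem 5 (Minimax regret at every risk level).**

1. *Suppose $\nu\le2$ or $d=1$. For every $\mathbb P_W$ and $f\in\mathcal F$, CV-SV with $\epsilon\asymp r(T,\tau)$ satisfies $\mathbb ER_T=\tilde O(T\,r(T,\tau))$.*
2. *For all $\nu$ and $d$, every atomless $\mathbb P_W$ and every algorithm, some $f\in\mathcal F$ gives expected simple regret at least $c\,r(T,\tau)/\sqrt{\log T}$.*

For $\tau=T^{-u}$, the exponent on $\mathcal F_{\rm sep}$ is thus the risk-neutral one if and only if $u\le\kappa^2$. On $\mathcal F_{\rm all}$ there are three regimes.

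| Range of $u$ | Minimax regret, up to logarithms |
|---|---|
| $0\le u\le\kappa^2/(1+\kappa)$ | $T^{1-a}$ |
| $\kappa^2/(1+\kappa)\le u\le\kappa/(1+\kappa)$ | $T^{1-b}/\sqrt\tau$ |
| $\kappa/(1+\kappa)\le u\le1$ | $T(\tau T)^{-a}$ |

The lower bound on $\mathcal F_{\rm sep}$ already holds for a single environmental kernel that is revealed to the learner. In the worst case over $k_W$, not knowing it therefore costs only logarithmic factors. Control of the environment is essential: if nature draws $w_t$, the simple regret on $\mathcal F_{\rm sep}$ is at least $c(\tau T)^{-a}$. Both facts are proved in Appendix A.3.

**Theorem 6 (Smoother kernels).** *Let $\nu>2$ and $d\ge2$.*

1. *With a suitable $\epsilon$, CV-SV satisfies*
$$\mathbb ER_T=\tilde O\Big(T\,r(T,\tau)+T\min\big\{T^{-\frac2{4+d}},(\tau T)^{-\frac{\nu}{2\nu+d-\kappa/2}}\big\}\Big).$$
*In particular, it attains the risk-neutral rate $\tilde O(T^{1-a})$ whenever $\tau\ge T^{-\kappa^2/(2d)}$.*
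2. *If $d\ge1+5\nu/2$ and $\mathbb P_W$ is atomless, there are pairs $(T,\tau)$ with $T\to\infty$ along which the minimax simple regret on $\mathcal F_{\rm sep}$ exceeds $r_{\rm all}(T,\tau)$ by a positive power of $T$.*

**Other risk measures.** Following Kusuoka (2001), a law-invariant coherent risk measure has the form

$$\mathcal R[Z]=\sup_{m\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_{1-\tau}[Z]\,m(d\tau),$$

where $\mathcal M$ is a set of probability measures and $\mathrm{CVaR}_1$ is the essential supremum. Let $G(\tau)=\mathcal R[\mathrm{Bernoulli}(\tau)]$.

**Theorem 7 (Coherent risk measures).** *Theorem 5 holds for the objective $\mathcal R[f(x,W)]$, with a modified certificate and with $r(T,\tau)$ replaced by*

$$r_{\mathcal R}(T)=\sup_{1/T\le\tau\le1}G(\tau)\,r(T,\tau).$$

*The constants do not depend on $\mathcal R$.*

**Recommendation with an unknown design kernel.** For the final design, even the design hyperparameters need not be known.

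**Corollary 8.** *Let $\Theta$ be a finite set of classes of the above form, possibly with different Matérn kernels. Suppose $f$ lies in an unknown member $\theta^\star$ with $\nu\le2$ or $d=1$. If $T'=\lfloor T/(2|\Theta|)\rfloor\ge\max(4,1/\tau)$, then $T$ queries suffice for expected simple regret $\tilde O(r_{\theta^\star}(T',\tau))$.*

## 5 Examples

We report no experiments. The table evaluates the bounds for the Matérn-3/2 kernel in the dimensions of three benchmarks of Margraf et al. (2026), ignoring constants and logarithms.

| Dimensions $(d,d_W)$ | HE-CV-UCB bound | CV-SV bound | Range on $\mathcal F_{\rm sep}$ | Range on $\mathcal F_{\rm all}$ |
|---|---|---|---|---|
| Spike $(1,1)$ | $\lvert\Theta\rvert T^{9/10}$ | $T^{5/8}$ | $\tau\ge T^{-1/16}$ | $\tau\ge T^{-1/20}$ |
| Reactor $(3,3)$ | superlinear | $T^{3/4}$ | $\tau\ge T^{-1/4}$ | $\tau\ge T^{-1/6}$ |
| SAT $(26,10)$ | superlinear | $T^{55/58}$ | $\tau\ge T^{-0.80}$ | $\tau\ge T^{-0.42}$ |

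The bound of HE-CV-UCB holds with high probability and does not depend on $\tau$. It can be the better one when $\tau$ is very small and every candidate is smooth in the environment.

## 6 Conclusion

When the learner selects the environment, the rarity of the tail affects the search for bad scenarios but, for $\nu\le2$, not their verification. The search is the statistically easier task. As a result, CVaR can be optimized at the risk-neutral rate for polynomially small tail probabilities, with no model of the environment. Theorem 5 gives the cost beyond that range.

**Limitations and future work.** For $\nu>2$ and $d\ge2$, the bounds do not match at intermediate risk levels. For Matérn-5/2 the gap in the exponent of $T$ is at most $1/36$, in every dimension. Our guarantees are in expectation, and we have not optimized the logarithmic factors or the constants, which depend on $d$. We count queries only: the grid is exponential in $d$, and the selection step is an exhaustive search.

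# Appendix

## A Proofs

We prove the four lemmas first, then the upper bounds, the lower bounds and the two extensions.

### A.1 Auxiliary results

**Matérn kernels.** The spectral density of $k$ satisfies $S(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$. Its RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm. We use the feature map $\phi(x)=(\cos\xi\cdot x,\sin\xi\cdot x)\in L^2(S;\mathbb R^2)$ and identify each function with its representer of minimum norm. For $h\le1$ and $q=\lfloor\nu\rfloor$,

$$
\int_{|\xi|>1/h}S\le Ch^{2\nu},\qquad \int_{|\xi|\le1/h}(h|\xi|)^{2q+2}S\le Ch^{2\nu}. \tag{2}
$$

Discard the frequencies above $1/h$ and expand the rest in a Taylor polynomial of degree $q$ in $x$. By (2), this proves:

**(F)** On any cube of side $h$, all features $\phi(x)$ lie within $Ch^\nu$ of one subspace of dimension at most $C$.

**Ridge regression.** Given the designs, the error of the ridge estimate of $g$ at $x$ is $-B_g(x)$ plus a centered Gaussian of variance at most $\sigma^2v(x)$. Here

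$$
B_g(x)=\lambda\langle\phi(x),V^{-1}g\rangle,\qquad |B_g(x)|\le\|g\|\sqrt{\lambda v(x)}, \tag{3}
$$

where the inequality is Cauchy–Schwarz.

**Lemma 9 (Random design).** *Let $\phi$ be any feature map with $\|\phi\|\le1$ whose values lie within $\rho$ of a $p$-dimensional subspace. If $x_1,\dots,x_n,x$ are independent with law $\mu$ and $\lambda\ge1$, then*

$$\mathbb Ev(x)\le\frac{2p}n+\frac{2\rho^2}\lambda,\qquad \mathbb EB_g(x)^2\le\frac{\lambda\|g\|^2}n.$$

*Proof.* Put $x_{n+1}=x$ and $\Sigma=\sum_{j\le n+1}\phi(x_j)\otimes\phi(x_j)$. The Sherman–Morrison formula gives $V^{-1}\phi(x)=(1+v(x))(\Sigma+\lambda)^{-1}\phi(x)$, and $v(x)\le1$. By exchangeability,

$$
\mathbb Ev(x)\le\frac2{n+1}\mathbb E\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big],\qquad
\mathbb EB_g(x)^2\le\frac{4\lambda^2}{n+1}\mathbb E\langle g,\Sigma(\Sigma+\lambda)^{-2}g\rangle.
$$

The eigenvalues of $\Sigma$ beyond the largest $p$ sum to at most $(n+1)\rho^2$. Hence the trace is at most $p+(n+1)\rho^2/\lambda$. The second claim follows from $z/(z+\lambda)^2\le1/(4\lambda)$. ∎

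For the Matérn kernel and $1\le\lambda\le n$, apply (F) to cubes of side comparable to $(\lambda/n)^{1/(2\nu+d)}$. Lemma 9 then gives

$$\mathbb Ev(x)\le C(n/\lambda)^\kappa/n. \tag{4}$$

**Proof of Lemma 1.** Define

$$\psi(u)=\min\Big\{1,\frac{1-(1-u)^{1/M}}\tau\Big\},\qquad u_0=1-(1-\tau)^M.$$

On $[0,u_0)$ the derivative $\psi'(u)=(1-u)^{1/M-1}/(M\tau)$ is nondecreasing. It is at most $2e$, because $M\tau>1/2$ and $(1-\tau)^{M-1}\ge1/e$. Beyond $u_0$ the derivative vanishes.

Let $\zeta$ be the signed measure with an atom of mass $\psi'(u_0-)$ at $u_0$ and density $-\psi''$ on $(0,u_0)$. Its total variation is at most $4e<11$, and $\psi(y)=\int\min(y,u)\,\zeta(du)$. In particular, $\int u\,\zeta(du)=1$. Set

$$\Psi(s)=\int\min_{t\in[-1,1]}\{ut+s(t)\}\,\zeta(du).$$

Claim 2 is immediate. Since $\mathbb P(Z>z)$ is nonincreasing, we have the formula of Rockafellar and Uryasev (2000) in the form

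$$\min_t\{u(t+1)+s_Z(t)\}=\int_{-1}^1\min\{u,\mathbb P(Z>z)\}\,dz.$$

Integrating against $\zeta$ gives

$$\Psi(s_Z)=-1+\int_{-1}^1\psi(\mathbb P(Z>z))\,dz.$$

Claim 1 now follows from (1) and $\mathbb P(H(x)>z)=1-(1-\mathbb P(f(x,W)>z))^M$. As $\psi$ is nondecreasing and $6$-Lipschitz, the difference in claim 3 is at most $6\int\mathbb P(Z'\le z<Z)\,dz=6\,\mathbb E(Z-Z')_+$. ∎

**Proof of Lemma 2.** We establish the three bounds in the definition of $N$ in turn.

*The bound independent of $M$.* Let $\bar f_i$ be the part of $f_i$ with frequencies $|\xi|\le1/h$. By (2), $|f_i-\bar f_i|\le C\delta$. By Cauchy–Schwarz, the gradient and Hessian of $\bar f_i$ are bounded by

$$\Big(\int_{|\xi|\le1/h}(1+|\xi|^2)^2S\Big)^{1/2}\le\Gamma:=Ch^{-(2-\nu)_+}\sqrt{\log T},$$

where we take $\Gamma\ge1$. Let $\bar H=\max_i\bar f_i$, let $i(x)$ attain the maximum, and put $p(x)=\nabla\bar f_{i(x)}(x)$. For all $x,y$,

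$$\bar H(y)\ge\bar f_{i(x)}(y)\ge\bar H(x)+\langle p(x),y-x\rangle-\tfrac\Gamma2|y-x|^2. \tag{5}$$

Adding (5) to its version with $x,y$ exchanged gives $\langle p(y)-p(x),y-x\rangle\ge-\Gamma|y-x|^2$. The map $m(x)=2x+p(x)/\Gamma$ therefore satisfies $\langle m(y)-m(x),y-x\rangle\ge|y-x|^2$. It follows that

$$|y-x|\le|m(y)-m(x)|,\qquad |p(y)-p(x)|\le3\Gamma|m(y)-m(x)|.$$

Let $t=\sqrt{\delta/\Gamma}$, and note that $t\le Ch$. Since $|m|\le2\sqrt d+1$, the set $m(\mathcal G)$ contains a $t$-net of at most $Ct^{-d}$ points. For $y\in\mathcal G$, choose a net point $m(x)$ within $t$ of $m(y)$ and set $\pi^\star(y)=i(x)$. Using (5) in both directions,

$$\bar H(y)-\bar f_{i(x)}(y)\le\langle p(y)-p(x),y-x\rangle+\Gamma|y-x|^2\le4\Gamma t^2=4\delta.$$

The designs served by one net point lie in a ball of radius $t$, which meets at most $C$ cells. The size of $\pi^\star$ is thus at most $Ct^{-d}\le C\delta^{-d/\min(\nu,2)}(\log T)^{d/4}$.

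*Piecewise polynomials.* The other two bounds use a theorem of Birman and Solomyak (1967). If $g$ has Sobolev norm one of order $s>d/2$, then for every $P\ge1$ there is a partition of $[0,1)^d$ into at most $P$ dyadic cubes, and a piecewise polynomial of degree less than $s$ on it, with uniform error at most $CP^{-s/d}$.

Take $s=\nu+d/2$ and $P=\lceil\delta^{-2\kappa}\rceil$. This gives approximations $\tilde f_i$ with error $C\delta$. Let $\pi^\star(x)$ be the smallest index maximizing $\tilde f_i(x)$.

*The case $d=1$.* The $\tilde f_i$ consist of at most $MP$ polynomial arcs. List the selected arcs from left to right, deleting immediate repetitions. Two arcs can alternate only a bounded number of times in this list, so it is a Davenport–Schinzel sequence of bounded order. Such a sequence on $MP$ symbols has length at most $CMP\log(2MP)$ (Sharir and Agarwal, 1995). The size of $\pi^\star$ is at most this length plus the number $1/h$ of cells.

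*The case $d\ge2$.* If $\pi^\star$ takes two values $i\ne j$ in a cell, then the sign of $\tilde f_i-\tilde f_j$ is not constant there. The common refinement of their two partitions has at most $2P$ cubes. The cubes of side less than $h$ affect at most $2P$ cells. In a cube of side $R\ge h$, the difference is a polynomial of bounded degree. Either it is identically zero, or its zero set meets at most $C(R/h)^{d-1}$ cells (Wongkew, 1993).

Since $\sum R^d=1$, Hölder's inequality gives $\sum R^{d-1}\le(2P)^{1/d}$. Also $P\le Ch^{-d(1-\kappa)}$. So the pair $i,j$ occurs together in at most

$$2P+Ch^{1-d}P^{1/d}\le Ch^{\kappa-d}$$

cells. If $n_Q$ is the number of values of $\pi^\star$ in the cell $Q$, then $\sum_Qn_Q(n_Q-1)\le CM^2h^{\kappa-d}$. Cauchy–Schwarz yields $\sum_Qn_Q\le h^{-d}+CMh^{\kappa/2-d}$, as required. ∎

**Proof of Lemma 3.** *Search.* Let $E(x)=\max_i|\hat f_i(x)-f_i(x)|$. The Gaussian maximal inequality and $M\le T$ give

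$$\mathbb E\,\mu[E^2]\le2\,\mathbb E\,\mu\big[\max_iB_{f_i}^2\big]+C\log T\;\mathbb E\,\mu[v].$$

We show that both expectations on the right are at most $C\delta^2$.

- On $\mathcal F_{\rm sep}$, linearity and Cauchy–Schwarz give $\max_iB_{f_i}^2\le\sum_lB_{g_l}^2$. By Lemma 9, its expectation is at most $\lambda/n=\delta^2$. By (4), $\mathbb E\mu[v]\le C\delta^{-2\kappa}/n\le C\delta^2$.
- On $\mathcal F_{\rm all}$ with $M\le\delta^{-d/\nu}$, we have $K(\delta)=(M\delta^{-2})^\kappa\ge M$, so $\lambda\ge1$. Bounding the maximum by the sum gives $M\lambda/n=\delta^2$. By (4), $\mathbb E\mu[v]\le CK(\delta)/n\le C\delta^2$.
- In the remaining case $\lambda=1$ and $n\ge\delta^{-2-d/\nu}$. Then (3) gives $\max_iB_{f_i}^2\le v$, and (4) gives $\mathbb E\mu[v]\le Cn^{\kappa-1}\le C\delta^2$.

*Selection.* Comparing $\pi$ with the selector $\pi^\star$ of Lemma 2, in the norm of $L^2(\mu)$,

$$\|H-f_\pi\|_\mu\le\|\max_i\hat f_i-\hat f_{\pi^\star}\|_\mu+2\|E\|_\mu\le C\delta+4\|E\|_\mu.$$

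*Verification.* Condition on $\pi$ and the new designs. By (3) and the Gaussian tail bound, the unclipped $\ell(x)$ exceeds $f_\pi(x)\le H(x)$ with probability at most $T^{-4}$. Its mean squared distance from $f_\pi(x)$ is at most $Cv_{\pi(x)}(x)\log T$.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^M$. Then $v_{\pi(x)}(x)$ is the function $v$ for the block feature map $x\mapsto\mathbf e_{\pi(x)}\otimes\phi(x)$. By (F), these features lie within $C\delta$ of a subspace of dimension at most $CN(\delta)$. Lemma 9 gives $\mathbb E\,\mu[v_\pi]\le C\delta^2$. Combining the three parts proves the second claim. Clipping preserves both claims because $H\in[-1,1]$. ∎

**Proof of Lemma 4.** A replicate of depth $j$ uses at most $3D(\eta)/\delta_j^2$ queries, and $n_j\le2\Lambda\delta_j^2/\eta^2$. The total is at most $6J\Lambda D(\eta)/\eta^2$. Every design is drawn from $\mu$ by construction.

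*Bias.* Consider a replicate of depth $J$. We have $0\le U_j-U_{j-1}\le|H-\ell_j|+|H-\ell_{j-1}|$. By Lemma 3, the function $\bar q_j=\mathbb E(U_j-U_{j-1})^2/\omega_j$ satisfies

$$\mu[\bar q_j]\le C\eta\log T. \tag{6}$$

Since $Z_J\le U_J$ and $(y-\omega)_+\le y^2/\omega$, at every design

$$\mathbb E(Z_J-H)_+\le2JT^{-4}\le\eta,\qquad \mathbb E(H-Z_J)_+\le\mathbb E|H-\ell_J|+\sum_j\bar q_j. \tag{7}$$

*Concentration.* Fix $x$ and $j$. Put $q_j=\mathbb EY_j^2/\omega_j\le\bar q_j$ and $\hat q_j=\hat{\mathbb E}_jY_j^2/\omega_j$. Let $X$ be either $Y_j^2/\omega_j$ or $(Z_j-t)_+-(Z_{j-1}-t)_+$. In both cases $0\le X\le Y_j\le\omega_j$, so $\mathbb EX^2\le\omega_jq_j$. Since $\Lambda/n_j\le\eta/\omega_j$, Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,

$$|\hat{\mathbb E}_jX-\mathbb EX|\le\sqrt{2q_j\eta}+\eta\le q_j/2+2\eta.$$

Take a union bound over $x\in\mathcal G$, over $j$, and over a grid of $t\in[-1,1]$ with spacing $\eta$. For large $C_1$ the failure probability is at most $T^{-2}$. On the good event, $q_j/2\le\hat q_j+2\eta$ and $\hat q_j\le3q_j/2+2\eta$. The increments are $1$-Lipschitz in $t$, and their means telescope. Hence

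$$\|\hat s_x-s_{Z_J(x)}\|_\infty\le\sum_j(\hat q_j+5\eta)=\Delta(x).$$

*Conclusion.* Lemma 1 and (7) give $L'(x)\le\Psi(s_{Z_J(x)})-6\eta\le F(x)$, as well as

$$F(x)-L'(x)\le6\,\mathbb E(H(x)-Z_J(x))_++22\Delta(x)+6\eta. \tag{8}$$

By (6), (7) and Lemma 3, the $\mu$-average of the right side is at most $CJ\eta\log T$. ∎

### A.2 Upper bounds in Theorems 5 and 6

There are at most $T$ calls to $\mathsf{Certify}$. With probability at least $1-1/T$, all completed calls satisfy Lemma 4. Steps 1–3 take place on this event. Write $F^\star=\min_{\mathcal G}F$.

**Step 1: A potential.** Let $\Phi=-\epsilon\log\sum_x\exp(-L(x)/\epsilon)$. It is nondecreasing over time, and $\Phi\le\min L\le F^\star$. Each reset raises it by at least $\epsilon\log2$. The entropy of $\mu$ equals $(\mu[L]-\Phi)/\epsilon$, so $\mu[L]\le\Phi+\epsilon\log|\mathcal G|$.

**Step 2: Regret within a call.** Consider the start of a call with $\eta<1/2$. The previous call had accuracy at most $2\eta$, used a distribution $\mu^-$, and caused no reset. Since $L$ only increases, $\mu\le2\mu^-$ pointwise. As $F-L\ge0$, we get $\mu[F-L]\le4A\eta$. This also holds trivially for $\eta=1/2$. Thus every call satisfies

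$$(\mu[F]-F^\star)+(F^\star-\Phi)\le A'\eta,\qquad A'=4A+\log|\mathcal G|, \tag{9}$$

and both terms on the left are nonnegative.

**Step 3: Number of calls.** Fix $\eta>\epsilon$. A reset separates any two calls of accuracy $\eta$. At the first such call, (9) shows that $\Phi$ can rise by at most another $A'\eta$. There are therefore at most $1+A'\eta/(\epsilon\log2)$ such calls.

**Step 4: Cumulative regret.** The number of queries executed in a call is determined when the call starts, even for the last one. Given the past, each query has expected excess risk $\mu[F]-F^\star$. Calls of accuracy $\epsilon$ make at most $T$ queries in total. The grid and the failure event contribute a constant. Summing over dyadic $\eta$,

$$
\mathbb ER_T\le C+TA'\epsilon+C\sum_{\eta>\epsilon}\frac{A'\eta}\epsilon\cdot\frac{AD(\eta)}{\eta^2}\cdot A'\eta
\le C\log^7T\,\Big(T\epsilon+\frac{D(\epsilon)}\epsilon\Big). \tag{10}
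$$

**Step 5: Choice of $\epsilon$.** By (10), it suffices to ensure $D(\epsilon)=\tilde O(T\epsilon^2)$. Using $M\le1/\tau$, each term below is at most $T\epsilon^2$ once $\epsilon$ reaches the stated value.

| Term of $D(\epsilon)$ | Sufficient $\epsilon$ |
|---|---|
| $\epsilon^{-d/\nu}$ | $T^{-a}$ |
| $M\epsilon^{-2\kappa}$ | $(\tau T)^{-b}$ |
| $M(M\epsilon^{-2})^\kappa$ | $\tau^{-1/2}T^{-b}$ |
| $M\epsilon^{-d/\nu}$ | $(\tau T)^{-a}$ |
| $\epsilon^{-d/2}$ | $T^{-2/(4+d)}$ |
| $M\epsilon^{-(d-\kappa/2)/\nu}$ | $(\tau T)^{-\nu/(2\nu+d-\kappa/2)}$ |

If $\nu\le2$ or $d=1$, then $N(\epsilon)=\tilde O(\epsilon^{-d/\nu}+MK(\epsilon))$. The first four rows give Theorem 5(1), and adding the last two gives Theorem 6(1). In each case we round the claimed rate up to a power of two. If it exceeds $1/2$, the claim follows from $R_T\le2T$. ∎

### A.3 Lower bounds in Theorems 5 and 6

Split $\mathcal W$ into $M=\lfloor1/\tau\rfloor$ sets $\mathcal W_1,\dots,\mathcal W_M$ of probability $1/M\ge\tau$. The CVaR of a loss that is constant on each set is its maximum.

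Fix a smooth $u:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Partition $\mathcal X$ into $J$ cubes $Q_j$ with side $R=J^{-1/d}$ and centers $z_j$, and let $u_j(x)=u((x-z_j)/R)$. At most $2^d$ bumps are nonzero at any point. For every index set $I$,

$$\Big\|\sum_{j\in I}u_j\Big\|^2\le C|I|R^{-2\nu}. \tag{11}$$

Indeed, the squared Sobolev norm of each integer order $q$ is at most $C|I|R^{d-2q}$, and interpolation gives the order $\nu+d/2$.

**Step 1: A testing bound.** Suppose $f_1,\dots,f_n$, with $n\ge4$, differ from $f_0$ by at most $\epsilon$ and on disjoint subsets of $\mathcal X\times\mathcal W$. Suppose also that there are disjoint sets $A_j\subset\mathcal X$ such that, under $f_j$, every design outside $A_j$ has regret at least $\epsilon/2$.

The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le T\epsilon^2/(2\sigma^2)$. If $T\epsilon^2\le\sigma^2n/4$, the inequalities of Pinsker and Jensen yield

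$$\frac1n\sum_j\mathbb P_j(\hat x\in A_j)\le\frac1n+\frac14\le\frac12.$$

Some $f_j$ then gives expected simple regret at least $\epsilon/4$.

Take $f_0=0$ and $f_j=-\epsilon u_j$, over $n\asymp J$ bumps with disjoint supports. With $J\asymp T^\kappa$ and $\epsilon=cT^{-a}$, these lie in $\mathcal F_{\rm sep}$ by (11). This recovers the bound $cT^{-a}$ of Scarlett et al. (2017).

If nature draws $w_t$, take instead $f_0=c_0\mathbf 1_{\mathcal W_1}(w)$ and $f_j=(c_0-\epsilon u_j(x))\mathbf 1_{\mathcal W_1}(w)$, for a small constant $c_0\ge\epsilon$. The sum of the divergences is divided by $M$, and the same argument gives $c(\tau T)^{-a}$.

**Step 2: Hidden witnesses.** Let $J\ge8$. For $\mathbf m\in\{1,\dots,M\}^J$, define

$$f_{\mathbf m}(x,w)=\epsilon\sum_{j=1}^Ju_j(x)\,\mathbf 1\{w\in\mathcal W_{m_j}\},$$

and let $f_{\mathbf m,i}$ be the same sum without term $i$. Under $f_{\mathbf m,i}$ we have $F(z_i)=0$, while $F\ge\epsilon$ outside $Q_i$.

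Let $T_i$ count the queries with $u_i(x_t)>0$. Put $n_0=2^{d+3}T/J$ and

$$E_i=\{T_i\le n_0,\ \hat x\notin Q_i\}.$$

Since $\sum_iT_i\le2^dT$, at most $J/8$ indices have $T_i>n_0$. So the average of $\mathbb P_{\mathbf m}(E_i)$ over $i$ is at least $3/4$.

For fixed $i$, halt the algorithm just before $T_i$ would exceed $n_0$. The event $E_i$ is determined by the halted run. For that run,

$$\mathrm{KL}(\mathbb P_{\mathbf m,i}\|\mathbb P_{\mathbf m})\le\frac{\epsilon^2}{2\sigma^2}\,\mathbb E_{\mathbf m,i}\,\#\{t:u_i(x_t)>0,\ w_t\in\mathcal W_{m_i}\}.$$

The law $\mathbb P_{\mathbf m,i}$ does not depend on $m_i$. The average of this divergence over $m_i$ is therefore at most $\epsilon^2n_0/(2\sigma^2M)$. This is at most $1/8$ provided

$$\epsilon^2\le cMJ/T. \tag{12}$$

By Pinsker and Jensen, the average of $\mathbb P_{\mathbf m,i}(E_i)$ over uniform $(\mathbf m,i)$ is then at least $1/2$.

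**Step 3: The class $\mathcal F_{\rm sep}$.** Take $\chi_l=\mathbf 1_{\mathcal W_l}$. By (11), all the instances lie in $\mathcal F_{\rm sep}$ if $\epsilon^2\le cJ^{-1/\kappa}$. The choice $J\asymp(T/M)^{\kappa/(1+\kappa)}$ and $\epsilon=c(T/M)^{-b}$ meets this condition and (12). Some instance has expected simple regret at least $\epsilon/2$. Together with Step 1, this proves Theorem 5(2) for $\mathcal F_{\rm sep}$.

After division by $\sqrt2$, both families lie in the unit ball for the single environmental kernel $k_W(w,w')=\frac12+\frac12\sum_l\mathbf 1_{\mathcal W_l}(w)\mathbf 1_{\mathcal W_l}(w')$. So the bound also holds when this kernel is known.

**Step 4: The class $\mathcal F_{\rm all}$.** Call $\mathbf m$ balanced if no value occurs in it more than $C(J/M+\log T)$ times. By Chernoff's bound and $M\le T$, a uniform $\mathbf m$ is balanced with probability at least $3/4$. By Step 2, some balanced $\mathbf m$ and some $i$ have $\mathbb P_{\mathbf m,i}(E_i)\ge1/4$. By (11), this instance lies in $\mathcal F_{\rm all}$ if

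$$\epsilon^2\le c\,J^{-2\nu/d}\min\{1,M/J\}/\log T.$$

There are two cases.

- If $M\le T^{\kappa/(1+\kappa)}$, take $J\asymp T^{\kappa/(1+\kappa)}$ and $\epsilon=c\sqrt M\,T^{-b}/\sqrt{\log T}$.
- Otherwise $(T/M)^\kappa\le M$. Take $J\asymp(T/M)^\kappa$ and $\epsilon=c(T/M)^{-a}/\sqrt{\log T}$.

Both choices satisfy the norm condition and (12). With Step 1, this completes Theorem 5. ∎

**Step 5: Smoothness above two.** Let $\tau=1/M$ with $M$ large. Partition $[0,1]$ into equal intervals $I_1,\dots,I_M$ with midpoints $t_i$. For a small constant $c_0$, put

$$f_0(x,w)=-c_0(x_1-t_i)^2\quad(w\in\mathcal W_i),\qquad \epsilon=c_0/M^2,\qquad R=C\epsilon^{1/\nu}.$$

For $z$ in a grid of spacing $2R$ in $[0,1]^{d-1}$, define

$$f_{i,z}(x,w)=f_0(x,w)-\epsilon\,u\big((x-(t_i,z))/R\big)\,\mathbf 1_{\mathcal W_i}(w).$$

Expanding the square writes $f_{i,z}$ as a sum of four products of a function of $x$ and a bounded function of $w$. By (11), it lies in $\mathcal F_{\rm sep}$ when $c_0$ is small and $C$ is large.

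Under $f_{i,z}$, we have $F(t_i,z)=-\epsilon$. Outside $I_i\times(z+(-R,R)^{d-1})$, the scenario whose interval contains $x_1$ is unperturbed, so $F\ge-\epsilon/4$. These sets are disjoint, and so are the supports of the perturbations. Step 1 applies with $n\asymp MR^{1-d}$. It gives simple regret at least $\epsilon/4$ at a horizon $T\asymp\epsilon^{-q}$, where $q=5/2+(d-1)/\nu$.

On the other hand, $r_{\rm all}(T,\tau)\le C(\epsilon^{aq}+\epsilon^{bq-1/4})$. We have $aq>1$ because $\nu>2$. We have $bq-1/4>1$ because $b>1/4$ and $q\ge5$. This proves Theorem 6(2). ∎

### A.4 Proof of Theorem 7

*Lower bound.* The instances $-\epsilon u_j$ of Appendix A.3 do not depend on $w$, so they give $cT^{-a}$ for every $\mathcal R$. Under $f_{\mathbf m,i}$, the risk is zero at $z_i$. Outside $Q_i$ it is at least $\epsilon G(1/M)\ge\epsilon G(\tau)$, by monotonicity and positive homogeneity. Steps 2–4 therefore apply with the gap multiplied by $G(\tau)$. Take the supremum over $\tau$.

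*Upper bound.* Let $\epsilon$ be $r_{\mathcal R}(T)$ rounded up to a power of two. We may assume $\epsilon\le1/2$. We construct a certificate for each dyadic $\eta\in[\epsilon,1/2]$.

Write $G_M=G(1/M)$. For each power of two $M\le T$ with $G_M\ge2\eta$, run $\mathsf{Certify}$ with group size $M$ and accuracy $\eta_M$, the largest power of two not exceeding $\eta/G_M$. The data, the good event and the right side of (8) do not depend on $\tau\in(1/(2M),1/M]$. This single run thus gives lower bounds $L_\tau$ on the CVaR objectives $F_\tau$ for that whole interval, and

$$\mu\Big[\sup_{\tau\in(1/(2M),1/M]}(F_\tau-L_\tau)\Big]\le A\eta/G_M.$$

Set $L_\tau=-1$ for the remaining levels. They form an interval $[0,\tau_0]$ with $G(\tau_0)\le\max\{2\eta,G(1/T)\}=2\eta$. Here we used $r(T,1/T)\ge1$, which implies $G(1/T)\le\epsilon$.

Define $L'=\sup_{m\in\mathcal M}\int L_\tau\,m(d\tau)$. It is a lower bound on $F=\mathcal R[f(\cdot,W)]$. Every $m\in\mathcal M$ satisfies $m([0,\tau])\le G(\tau)$. Summing over the intervals gives $\mu[F-L']\le CA\eta\log T$, with failure probability at most $CT^{-2}\log T$.

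Let $D_M$ denote $D$ for group size $M$. The number of queries is at most $4A\bar D(\eta)/\eta^2$, where $\bar D(\eta)=\sum_MG_M^2D_M(\eta_M)$ is summed over the sizes used. This function is nonincreasing in $\eta$. Steps 1–4 of Appendix A.2 therefore give $\mathbb ER_T=\tilde O(T\epsilon+\bar D(\epsilon)/\epsilon)$.

At $\eta=\epsilon$ we have $\eta_M\ge r(T,1/M)/2$, so Step 5 there gives $D_M(\eta_M)=\tilde O(T\eta_M^2)$. Hence $\bar D(\epsilon)=\tilde O(T\epsilon^2)$. ∎

### A.5 Proof of Corollary 8

Run CV-SV for $T'$ rounds for each $\theta\in\Theta$, and let $x_\theta$ be a uniformly drawn design from that run. By Theorem 5, $x_{\theta^\star}$ has the claimed expected simple regret.

At a single design, $\mathsf{Envelope}$ can be replaced by a routine that uses no kernel. Average $\lceil\delta^{-2}\rceil$ evaluations of each scenario, subtract $\sigma\delta\sqrt{10\log T}$ from the largest average, and clip to $[-1,1]$. Gaussian tail bounds give both conclusions of Lemma 3, with $D(\delta)=M$.

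Lemma 4 then evaluates each $F(x_\theta)$ to accuracy $\tilde O((\tau T')^{-1/2})$ with $T'$ queries. The total failure probability is at most $|\Theta|/T^2$. Return the design with the smallest estimate. Since $(\tau T')^{-1/2}\le r_{\theta^\star}(T',\tau)$, the claim follows. ∎
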